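\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[parfill]{parskip}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{observation}{Observation}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\GR}{\textsc{Gread}}
\newcommand{\ON}{\mathit{ON}}
\newcommand{\OFF}{\mathit{OFF}}
\newcommand{\Cost}{\mathrm{cost}}
\newcommand{\Fd}{F^{\mathrm{det}}}
\newcommand{\Fr}{F^{\mathrm{rand}}}

\begin{document}
\title{The Cost of Serving Linear Demand\\ Close to Its Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Serving Linear Demand Close to Its Bandwidth}
\institute{}
\maketitle

\begin{abstract}
A self-adjusting linear network keeps $n$ nodes on a line. It pays for each
request the distance between its endpoints, and may swap neighbors at unit cost.
If the request graph has bandwidth at most $b$, an offline algorithm serves $m$
requests at cost $bm+\Oh(n^2)$. For $b=1$, Avin, van Duijn and Schmid achieve
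$m+\Oh(n^2\log n)$ online and deterministically. For general constant $b$, the
known bounds on the additive term are $\Omega(n^2\log n)$ and $\Oh(n^3)$.

We show that the near-quadratic guarantee does not extend to constant bandwidth.
For all fixed integers $b\ge15$ and $b\le\beta\le2b-15$, the best deterministic
guarantee of the form $\beta m+f(n)$ has $f(n)=\Theta(n^3/\log n)$. For
$b\le\beta\le b^2/28$, one still needs $f(n)=\Omega(n^{2+\varepsilon})$, where
$\varepsilon>0$ depends on $b$. Randomization removes the polynomial loss:
against an oblivious adversary, and with unrestricted computation, expected cost
$bm+\Oh(n^2\log^2n)$ is achievable for every fixed $b$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A reconfigurable network can shorten its routes by moving communicating nodes
toward each other. When the traffic follows a fixed but unknown pattern, two
quantities describe how well it does so: the price of a request once the pattern
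has been learned, and the total price of learning it. One would like the former
to be as low as in the best static layout, and the latter to be comparable to a
single rearrangement of the network.

Avin, van Duijn and Schmid~\cite{avin} studied this question on the line, as a
pairwise version of the list update problem~\cite{sleator}. They call a demand
\emph{linear} if its request graph has constant bandwidth. For request graphs
that are lines, their algorithm \GR{} comes close to both goals. It serves every
request at cost $1$ and performs $\Oh(n^2\log n)$ swaps in total, which they
prove optimal. Aksenov et al.~\cite{ladder} obtained constant cost per request
with the same number of swaps for cycles and ladders. For an arbitrary linear
demand, they rebuild the layout after every new edge, which takes $\Oh(n^3)$
swaps.

This paper asks whether the guarantee of \GR{} extends to all linear demands.
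For deterministic algorithms the answer is no. Once the bandwidth is at least
$15$, rebuilding after every edge is within a logarithmic factor of optimal.

\subsection{Formal Model}

We work in the \textsc{Distributed List Update} model of~\cite{avin}.
\begin{itemize}
\item A \emph{configuration} of a set $V$ of $n$ nodes is a bijection
$h:V\to\{1,\dots,n\}$. The \emph{length} of a pair $(u,v)$ is $|h(u)-h(v)|$.
\item A \emph{migration} swaps the nodes at two adjacent positions and costs $1$.
\item The input is a sequence $\sigma=(\sigma_1,\dots,\sigma_m)$ of pairs of
nodes. On seeing $\sigma_i$, an algorithm may perform migrations, and then pays
the length of $\sigma_i$.
\item The \emph{request graph} $R(\sigma)$ has the requested pairs as its edges.
\item A \emph{$\beta$-layout} of a graph is a configuration in which all its
edges have length at most $\beta$. The \emph{bandwidth} of the graph is the least
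$\beta$ for which one exists.
\end{itemize}

\begin{definition}[Rate and overhead]
Let $1\le b\le\beta$ be integers. An online algorithm $\ON$ has \emph{rate}
$\beta$ and \emph{overhead} $f$ on bandwidth $b$ if
\[\Cost(\ON(\sigma))\le\beta\,|\sigma|+f\]
whenever $R(\sigma)$ has bandwidth at most $b$. We write $\Fd_{b,\beta}(n)$ for
the least overhead of a deterministic algorithm on $n$ nodes. We define
$\Fr_{b,\beta}(n)$ likewise, using the expected cost of a randomized algorithm on
a sequence fixed in advance.
\end{definition}

Algorithms know $b$, and their running time is not restricted. Unless they are
displayed, factors depending on $b$ and $\beta$ are hidden in the asymptotic
notation. In these terms, the results quoted above give
$\Fd_{1,1}(n)=\Theta(n^2\log n)$, and they place every $\Fd_{b,\beta}(n)$ between
$\Omega(n^2\log n)$~\cite{avin} and $\Oh(n^3)$~\cite{ladder}.

\subsection{Contributions}

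Our main result is a lower bound (Theorem~\ref{thm:lower}). For every fixed
integer $k\ge1$,
\[
b\le\beta<(k+1)(b-7k)\quad\Longrightarrow\quad
\Fd_{b,\beta}(n)=\Omega\!\left(n^{2+2/(3^k-1)}/\log n\right).
\]
For $k=1$ this is $\Omega(n^3/\log n)$, almost a factor $n$ above the previous
bound. Larger values of $k$ show that no fixed factor of slack helps enough: for
every $\lambda\ge1$ and every sufficiently large constant $b$, a rate of at most
$\lambda b$ forces an overhead polynomially larger than $n^2$.

Two algorithms show the limits of this lower bound. The first is deterministic
and has rate $b$ and overhead $\Oh(n^3/\log n)$ (Theorem~\ref{thm:det}), so the
case $k=1$ is tight. The second is randomized and has rate $b$ and overhead
$\Oh(n^2\log^2n)$ (Theorem~\ref{thm:rand}). Together, for $b\ge15$ and
$b\le\beta\le2b-15$,
\[
\Fd_{b,\beta}(n)=\Theta(n^3/\log n)
\qquad\text{and}\qquad
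\Fr_{b,\beta}(n)=\Oh(n^2\log^2n).
\]

\subsection{Organization}

Section~\ref{sec:from} explains what changes when the bandwidth exceeds one.
Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper} gives
the two algorithms. Section~\ref{sec:related} reviews earlier work, and
Section~\ref{sec:conclusion} lists open questions. Two short probabilistic lemmas
are proved in the appendix.

\section{From Line Demand to Linear Demand}\label{sec:from}

We first reduce the problem to maintaining a layout of a growing graph, and then
describe informally why that task becomes hard.

\subsection{Maintaining a Layout}

A pair of nodes is \emph{inverted} between two configurations if they order it
differently. We use the standard fact that the least number of migrations leading
from one configuration to another is the number of inverted pairs.

An algorithm that always keeps a $\beta$-layout of the edges seen so far has rate
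$\beta$, and its overhead is at most its number of migrations. Conversely, an
adversary can force any deterministic algorithm of rate $\beta$ to behave in this
way.

\begin{observation}\label{obs:force}
Let $\ON$ be deterministic, with rate $\beta$ and overhead $f$ on bandwidth $b$.
Suppose that $R(\sigma)$ has bandwidth at most $b$, and that each request has
length more than $\beta$ in the configuration of $\ON$ when it arrives. Then
$|\sigma|\le f$, and $\ON$ performs at most $(\beta+1)f$ migrations.
\end{observation}

\begin{proof}
A migration shortens a pair by at most $1$, so each request costs at least
$\beta+1$, migrations included. Hence
$(\beta+1)|\sigma|\le\Cost(\ON(\sigma))\le\beta|\sigma|+f$, and both claims
follow. \qed
\end{proof}

\subsection{The Challenge of Larger Bandwidth}

A path has only two $1$-layouts, and they are mirror images. With line demand,
the only work is therefore to bring components together. Moving the smaller
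component each time gives the bound of \GR{}.

A connected graph of larger bandwidth can have many layouts that are far from
each other. Our example resembles a lock. A long path, the \emph{tape}, can lie
alongside another long path, the \emph{frame}, at any of $\Theta(n)$ shifts.
There are also $\Theta(\log n)$ \emph{sliders}, which are paths of length
$\Theta(n/\log n)$ with two possible positions each. The shift of the tape
dictates the positions of the sliders through an error-correcting code. Any
change of shift thus moves a constant fraction of the sliders, at cost
$\Omega(n^2/\log n)$. The adversary can forbid the current shift with a constant
number of new edges, and can do so $\Theta(n)$ times.

The main difficulty is to make this mechanism rigid when $\beta>b$, since the
algorithm may then stretch, compress and fold the paths. We attach dense blocks
to the paths so that any misalignment pushes some small subgraph underneath a
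block. If $\beta$ is somewhat less than $2b$, there is no room for this. For
larger $\beta$, each small subgraph is itself a smaller lock. The algorithm can
defeat a lock only by spending part of its slack on the next one, so it must obey
one of them.

\section{A Lower Bound}\label{sec:lower}

This section proves our main result.

\begin{theorem}\label{thm:lower}
Let $b,\beta,k$ be fixed positive integers with $b\le\beta<(k+1)(b-7k)$. Then
\[\Fd_{b,\beta}(n)=\Omega\!\left(n^{2+2/(3^k-1)}/\log n\right).\]
\end{theorem}

Throughout the section, $W=b-7k\ge1$ and $K=100\beta$. We define connected graphs
called \emph{gadgets}, of levels $0,\dots,k$, which the adversary enlarges over
time. We then show that their bandwidth is at most $b$, that every $\beta$-layout
aligns one of them correctly, and that changing this alignment is expensive.

\subsection{The Gadgets}

A gadget of level $0$ is a clique on $n_0=W+1$ nodes. Now let $j\ge1$, and let
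$u=n_{j-1}$ be an upper bound on the number of nodes that a gadget of level $j-1$
ever has. A gadget of level $j$ depends on a large integer $N=N_j$, which we
choose at the end.

\textbf{Rods.} For $\tau\in\{0,\dots,12\}$ let
\[g_\tau=K^{\tau+1}u,\qquad L_\tau=K^{26-\tau}u.\]
Note that $g_\tau$ increases with $\tau$, that $L_\tau$ decreases, and that
$g_\tau\le L_\tau/K$. A \emph{piece of type $\tau$} is a path with $L_\tau$
edges, whose nodes have \emph{offsets} $0,\dots,L_\tau$. Pieces of type $0$ are
\emph{spacers}, and all other pieces are \emph{joints}. A \emph{rod} with range
$[x_0,x_1]$ is the path
\[\text{spacer, joint $x_0$, spacer, joint $x_0+1$, \dots, joint $x_1$, spacer,}\]
in which successive pieces share an end node and joint $x$ has type
$1+(x\bmod12)$. One period of this pattern has
$\Lambda=12L_0+L_1+\dots+L_{12}$ edges. The number $\Lambda$ is even and at most
$13L_0$.

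\textbf{Attachments.} Each rod has a \emph{role} $\rho\in\{0,1,2\}$, and its
pieces carry the following attachments.
\begin{itemize}
\item In every piece of type $\tau$, the nodes with offset congruent to
$3(\rho+1)u$ modulo $g_\tau$ are \emph{anchors}. Each anchor is joined by one
edge to its own gadget of level $j-1$, called a \emph{child}.
\item A joint of type $\tau$ may be \emph{heavy}. Then each node with offset
congruent to $g_\tau/2$ modulo $g_\tau$ is joined by one edge to the first node
of its own \emph{block}. A block has nodes $1,\dots,g_\tau/4$, two of which are
adjacent if they differ by at most $W$.
\item A joint that is not heavy may be \emph{closed}. Then all nodes with offset
congruent to $3(\rho+1)u$ modulo $g_0$ are anchors and have children.
\end{itemize}
Since $g_0$ divides $g_\tau$, closing a joint only adds nodes and edges. The
words piece, spacer, joint and rod always refer to the path without its
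attachments.

\textbf{The code.} Let $p=\lceil16\ln N\rceil$, let $\Delta$ be the largest odd
integer with $(6\beta p+1)\Delta\le N$, and let $o_z=6\beta z\Delta$ for
$z=1,\dots,p$. Thus $\Delta=\Theta(N/\log N)$, each $o_z$ is even, and
$o_z+\Delta\le N$. Let $S_0$ be the set of even integers in $[0,N]$. By
Lemma~\ref{lem:code} in the appendix, we can fix a function
$\chi:2\mathbb Z\to\{0,1\}$ such that the numbers
\[t_z(s)=o_z+\chi(o_z-s)\,\Delta\]
satisfy
\begin{equation}\label{eq:code}
|\{z: t_z(s)\ne t_z(s')\}|\ge p/4\qquad\text{for all distinct }s,s'\in S_0.
\end{equation}

\textbf{Assembly.} The gadget has the following rods.
\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}l@{\qquad}l}
\hline
rod & role & range & heavy joints $x$\\
\hline
the frame & $0$ & $[-72\beta N,72\beta N]$ & $x\equiv0\pmod4$\\
the tape & $1$ & $[-24N,24N]$ & $x\equiv1\pmod4$, and $x=3$\\
sliders $1,\dots,p$ & $2$ & $[0,12\Delta]$ & $x\equiv2\pmod4$, and $x=7$\\
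\hline
\end{tabular}
\end{center}
Joint $3$ of the tape and joint $7$ of each slider are the \emph{keys}. The rods
are connected by \emph{tethers}, which are paths without attachments. One tether,
with $\Lambda N+2$ inner nodes, joins the first nodes of frame joint $0$ and tape
joint $0$. For each $z$, a tether with $\Lambda\Delta+2$ inner nodes joins the
first nodes of frame joint $12o_z$ and joint $0$ of slider $z$.

Each gadget has its own set $S\subseteq S_0$ of \emph{live shifts}, initially
$S_0$. Among the joints in range, exactly the following are closed:
\begin{enumerate}[(C1)]
\item frame joint $3+12s$, for every integer $s\notin S$;
\item frame joint $7+12t$, for every integer
$t\notin\{o_z,\,o_z+\Delta:1\le z\le p\}$;
\item tape joint $7+12d$, for every integer
$d\notin\{e+\chi(e)\Delta:e\in2\mathbb Z\}$.
\end{enumerate}
The only change the adversary ever makes is to delete an element $s$ from the set
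$S$ of some gadget. This closes frame joint $3+12s$ of that gadget by attaching
new children.

The rods and tethers have $\Oh(Nu)$ nodes in total. A rod with $E$ edges carries
at most $E/4$ block nodes and at most $E/g_0$ children, each with at most $u$
nodes. So, for a constant $C$ depending only on $\beta$, the gadget never has
more than
\begin{equation}\label{eq:size}
n_j=C\,N_j\,n_{j-1}
\end{equation}
nodes. We next check that the demand is linear.

\begin{lemma}\label{lem:bandwidth}
A gadget of level $j$ has bandwidth at most $W+7j$, provided that every gadget of
positive level in it, itself included, has a live shift.
\end{lemma}

\begin{proof}
The case $j=0$ is clear. For $j\ge1$ let $b'=W+7(j-1)$ and pick $s\in S$. We
write the nodes into a table with $7+b'$ rows, and read it column by column,
skipping empty cells. An edge inside a column, or between neighboring cells of a
row, then has length at most $b'+7$.

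The frame, the tape and the sliders run from left to right in rows $1$, $2$ and
$3$, with one node per column. We align tape joint $x$ with frame joint $x+12s$,
and joint $x$ of slider $z$ with frame joint $x+12t_z(s)$. Aligned pieces have
the same type and occupy the same columns.

The tether of the tape has its ends in columns $\kappa$ and $\kappa+\Lambda s$,
for some $\kappa$. Its inner nodes run in row $4$ from column $\kappa$ to column
$\kappa+\Lambda(N+s)/2$, and back in row $5$ to column $\kappa+\Lambda s$. This
uses exactly $\Lambda N+2$ cells. The tethers of the sliders use rows $6$ and $7$
in the same way. Different sliders, and their tethers, occupy disjoint columns
because $o_{z+1}-o_z\ge6\Delta$.

Every block has bandwidth at most $W\le b'$, and by induction every child has
bandwidth at most $b'$. Write a $b'$-layout of each into consecutive cells of the
last $b'$ rows, column by column, so that its attached node is in the column of
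its neighbor on the rod. Its edges then have length at most $b'+7$.

It remains to see that these attachments occupy disjoint columns. A child on a
rod of role $\rho$ uses offsets in $[(3\rho+2)u,(3\rho+4)u]$ modulo $g_0$, so no
two children collide. In a joint of type $\tau$ that is not closed, children use
offsets in $[2u,10u]$ modulo $g_\tau$, and blocks use offsets in
$[g_\tau/2,3g_\tau/4]$ modulo $g_\tau$. A collision therefore requires a heavy
joint aligned with another heavy joint or with a closed joint.

The first case does not occur, since heavy joints of different roles have
different indices modulo $12$. In the second case the index is $3$ or $7$ modulo
$12$, so the heavy joint is a key. Sliders have no closed joints. The key of the
tape is aligned with frame joint $3+12s$. The key of slider $z$ is aligned with
frame joint $7+12t_z(s)$ and tape joint $7+12(t_z(s)-s)$. By (C1)--(C3), with
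$e=o_z-s$, none of these is closed. \qed
\end{proof}

\subsection{Rigidity}

Fix a $\beta$-layout of a gadget of level $k$. The \emph{span} of a set of nodes
is the smallest real interval containing their positions. We often use two facts:
the span of $\nu$ nodes has length at least $\nu-1$, and nodes at graph distance
$d$ are at most $\beta d$ apart.

\begin{definition}
A child is \emph{buried} under a block if the block has a node more than $\beta$
to the left of the child's span and a node more than $\beta$ to the right of it.
A gadget of positive level is \emph{clean} if none of its children is buried
under a block attached to one of its own rods.
\end{definition}

The next lemma is the only place where the upper bound on $\beta$ is used.

\begin{lemma}\label{lem:clean}
Some gadget of positive level is clean.
\end{lemma}

\begin{proof}
Otherwise there are gadgets $G_k\supset\dots\supset G_0$ such that each $G_{j-1}$
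is a child of $G_j$ buried under a block $B_j$ of $G_j$. The graphs
$G_0,B_1,\dots,B_k$ are pairwise disjoint. Let $I$ consist of the $\beta$
positions directly to the right of the leftmost node of the clique $G_0$. The
other $W$ nodes of $G_0$ lie in $I$.

Each $B_j$ has nodes on both sides of $I$, and no edge jumps over $I$. So
deleting the nodes in $I$ disconnects $B_j$. A block stays connected when fewer
than $W$ nodes are deleted, because successive surviving nodes then differ by at
most $W$. Hence $I$ holds at least $W$ nodes of each $B_j$. This gives
$\beta\ge(k+1)W$, a contradiction. \qed
\end{proof}

From now on we consider one clean gadget, and only the pieces of its own rods.
We show that a heavy joint is an obstacle that only joints of the same type can
cross. Pieces of lower type have their anchors too close together, and pieces of
higher type are too short.

\begin{lemma}\label{lem:center}
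In a clean gadget, the span of every heavy joint $X$ contains a point $c(X)$ that
lies in the span of no spacer, no closed joint, and no joint whose type differs
from that of $X$.
\end{lemma}

\begin{proof}
Let $X$ have type $\tau$, and write $g=g_\tau$ and $L=L_\tau$. Let $y$ be the
midpoint of the span of any block of $X$. This span extends at least $g/8-1/2$ to
each side of $y$. If an anchor were within $g/16$ of $y$, its whole child would
be within $g/16+\beta u$ of $y$. As $g\ge K^2u$, the child would be buried. So
there is no such anchor.

Call a piece \emph{fine} if it is closed or has type less than $\tau$. Spacers
are fine. Every node of a fine piece is at most $g/K$ edges from an anchor, so
its distance from $y$ is at least $g/16-g/100>\beta$. Hence $y$ is not in the
span of any fine piece.

The blocks of $X$ have $L/4$ nodes in total. Take the blocks containing the
leftmost and the rightmost of these nodes, and let $y$ and $y'$ be their
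midpoints. A block together with its neighbor on $X$ has a span of length at most
$\beta g/4\le L/400$. Therefore
\[L/5\le y'-y\le\beta L+L/200<L_0.\]
Let $c(X)=(y+y')/2$. This point lies between the neighbors of the two blocks on
$X$, and so in the span of $X$.

The span of a spacer has length at least $L_0$ and contains neither $y$ nor $y'$,
so it is disjoint from $[y,y']$. Every joint shares a node with a spacer, and
thus has a node outside $[y,y']$. If its span contains $c(X)$, then the span
contains $y$ or $y'$ and has length at least $L/10$. The first property rules out
fine joints. The second rules out joints of type greater than $\tau$, whose spans
have length at most $\beta L/K=L/100$. \qed
\end{proof}

These obstacles give us a coordinate system that is unaffected by stretching.
Call $c(X)$ a \emph{center}, and give it the type of $X$. By
Lemma~\ref{lem:center}, centers of different types are different points. List all
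centers from left to right, and cut the list into maximal runs of equal type,
called \emph{walls}.

A joint is \emph{active} if its span contains a center. Heavy joints are active,
and closed joints are not. By Lemma~\ref{lem:center}, all centers in the span of
an active joint belong to a single wall, of the joint's own type. We say that the
joint \emph{meets} this wall.

\begin{lemma}\label{lem:step}
Let $x<x'$ be successive active joints of a rod in a clean gadget. Then
$x'-x\le4$, the two joints meet neighboring walls, and all pieces between them
lie in the open gap between these walls.
\end{lemma}

\begin{proof}
Every fourth joint is heavy, so $x'-x\le4$ and the two joints have different
types. The pieces between them form a path whose span contains no center. This
span lies in a maximal open interval $J$ without centers. The span of joint $x$
intersects $J$ and contains a center, so it contains an endpoint of $J$. The same
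holds for $x'$. These endpoints have different types, so $J$ is the gap between
two neighboring walls. \qed
\end{proof}

If $x<x'<x''$ are successive active joints, then $x''-x\le8$, so $x$ and $x''$
have different types and meet different walls. A rod can therefore never turn
back: its active joints meet a run of consecutive walls in strictly monotone
order. We call the direction in which the frame does so the \emph{orientation} of
the gadget, and we mirror the line if necessary so that it is from left to right.

If frame joint $x$ meets a wall, we give that wall the \emph{coordinate} $x$. By
Lemma~\ref{lem:step}, the coordinates of neighboring walls differ by some
$d\le4$, and the gap between them holds $d$ spacers of the frame. Consequently,
\begin{equation}\label{eq:far}
\text{centers with coordinates $x$ and $x'$ are at least $|x-x'|\,L_0$ apart.}
\end{equation}
We can now show that, in these coordinates, a clean gadget is aligned exactly as
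in the proof of Lemma~\ref{lem:bandwidth}.

\begin{lemma}\label{lem:rigid}
In a clean gadget there is a live shift $s\in S$ such that every active joint $x$
of the tape meets the wall with coordinate $x+12s$, and every active joint $x$ of
slider $z$ meets the wall with coordinate $x+12t_z(s)$.
\end{lemma}

\begin{proof}
We first check that all walls in question have coordinates. The graph distance
between any node of frame joint $0$ and any node of the tape is at most
$4\Lambda N\le52NL_0$. So the span of the tape is within $52\beta NL_0$ of the
center of frame joint $0$. By~\eqref{eq:far}, it lies between the walls with
coordinates $\pm72\beta N$. Likewise, the graph distance between any node of
frame joint $12o_z$ and any node of slider $z$ is at most
$3\Lambda\Delta\le39\Delta L_0$. As $0\le12o_z\le12N$ and $\Delta\le N$, the
slider also lies between those two walls. By~\eqref{eq:far} again, every wall it
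meets has a coordinate within $39\beta\Delta$ of $12o_z$.

Fix the tape or a slider, and let $\varphi(x)$ be the coordinate of the wall met
by its active joint $x$. Since types agree, $\varphi(x)\equiv x\pmod{12}$. For
successive active joints we have $x'-x\le4$ and
$|\varphi(x')-\varphi(x)|\le4$. Thus $\varphi(x)-x$ changes by a multiple of $12$
whose absolute value is at most $8$, which means that it is constant. Write this
constant as $12s$ for the tape and as $12t_z$ for slider $z$.

The keys determine these constants. The key of the tape is active, so frame joint
$3+12s$ is active and hence not closed. By (C1), $s\in S$. In the same way, frame
joint $7+12t_z$ is not closed. Since $|7+12t_z-12o_z|\le39\beta\Delta$, we have
$|t_z-o_z|\le4\beta\Delta<(6\beta-1)\Delta$. So (C2) gives
$t_z=o_z+\iota\Delta$ with $\iota\in\{0,1\}$.

Finally, tape joints $-24N+1$ and $24N-3$ are heavy, and $s,t_z\in[0,N]$. The run
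of walls met by the tape therefore includes the one with coordinate $7+12t_z$.
The tape meets it with joint $7+12(t_z-s)$, which is thus not closed. By (C3),
\[(o_z-s)+\iota\Delta=e+\chi(e)\Delta\]
for some even $e$. As $o_z-s$ is even and $\Delta$ is odd, this forces
$\iota=\chi(e)$ and $e=o_z-s$. Hence $t_z=t_z(s)$. \qed
\end{proof}

We say that the clean gadget \emph{shows} the shift $s$. Layouts that show
different shifts are far apart, even when the shifts are close.

\begin{lemma}\label{lem:distance}
Suppose that a gadget of level $j$ is clean in two $\beta$-layouts, possibly
taken at different times, and shows different shifts $s,s'$ in them. Then
$\Omega(N_j^2n_{j-1}^2/\log N_j)$ pairs are inverted between the two layouts.
\end{lemma}

\begin{proof}
We count only pairs of spacer nodes, which are present at all times. By
Lemmas~\ref{lem:step} and~\ref{lem:rigid}, if an active joint is not the last one
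on its rod, the spacer following it lies in the gap directly after its wall.

If the two orientations differ, the spacers following frame joints
$0,4,\dots,4(N-1)$ appear in opposite orders. This gives at least
$\binom N2L_0^2$ inverted pairs.

Suppose that the orientations agree. By~\eqref{eq:code}, at least $p/4$ sliders
have $\{t_z(s),t_z(s')\}=\{o_z,o_z+\Delta\}$. Take such a slider, one of its
$\Delta$ heavy joints $x\in\{2,6,\dots,4\Delta-2\}$, and one of the $3\Delta$
heavy frame joints $y$ with
\[x+12o_z<y<x+12(o_z+\Delta).\]
The wall of $x$ precedes the wall of $y$ in one layout and follows it in the
other. The same is then true of the spacers following these joints. Altogether at
least $\frac p4\cdot3\Delta^2L_0^2=\Omega(N^2u^2/\log N)$ pairs are inverted.
\qed
\end{proof}

\subsection{The Adversary}

The algorithm can choose which gadget is clean. We therefore choose the
parameters $N_j$ so that exhausting the live shifts of a gadget is equally
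expensive at all levels.

\begin{proof}[of Theorem~\ref{thm:lower}]
For $j=1,\dots,k$ let
\[e_j=\frac{2\cdot3^{-j}}{1-3^{-k}},\qquad
N_j=\left\lfloor\frac{n^{e_j}}{C(W+1)}\right\rfloor,\]
where $n$ is sufficiently large. The $e_j$ sum to $1$. By~\eqref{eq:size} we have
$n_k\le n$ and $n_j=\Theta(n^{e_1+\dots+e_j})$.

Let $\ON$ be deterministic, with rate $\beta$ and overhead $f$. The adversary
keeps a graph $G$, which initially consists of a gadget of level $k$ and isolated
nodes. It repeats the following round.
\begin{enumerate}
\item While some edge of $G$ has length more than $\beta$ in the configuration of
$\ON$, request such an edge.
\item Select a clean gadget (Lemma~\ref{lem:clean}), and let $s\in S$ be the
shift that it shows (Lemma~\ref{lem:rigid}).
\item If $S=\{s\}$, stop. Otherwise delete $s$ from $S$, building the new
children on isolated nodes.
\end{enumerate}
No set $S$ ever becomes empty. By Lemma~\ref{lem:bandwidth}, the graph $G$ always
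has bandwidth at most $W+7k=b$, and so does its subgraph $R(\sigma)$. By
Observation~\ref{obs:force}, step~1 always terminates, and $\ON$ performs at most
$(\beta+1)f$ migrations in total. There are always enough isolated nodes, because
$n_k\le n$. Every round but the last uses up some of them, so the process stops.

Let $j$ be the level of the gadget selected last. This gadget has been selected
$|S_0|>N_j/2$ times, and it showed a different shift each time. Applying
Lemma~\ref{lem:distance} to its successive selections gives
\[(\beta+1)f=\Omega\!\left(N_j^3\,n_{j-1}^2/\log n\right).\]
The exponent of $n$ in $N_j^3n_{j-1}^2$ is
\[3e_j+2\sum_{i<j}e_i
=\frac{6\cdot3^{-j}+2\,(1-3^{1-j})}{1-3^{-k}}
=2+\frac2{3^k-1},\]
whatever the value of $j$. \qed
\end{proof}

\begin{corollary}\label{cor:main}
Let $b$ and $\beta$ be fixed positive integers.
\begin{enumerate}[(i)]
\item If $b\le\beta\le2b-15$, then $\Fd_{b,\beta}(n)=\Omega(n^3/\log n)$.
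\item If $b\le\beta\le b^2/28$, then
$\Fd_{b,\beta}(n)=\Omega(n^{2+\varepsilon})$ for some
$\varepsilon=\varepsilon(b)>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i) take $k=1$. For (ii) note that $b\ge28$, and take
$k=\lfloor b/14\rfloor$. Then $(k+1)(b-7k)>\frac b{14}\cdot\frac b2$. \qed
\end{proof}

\noindent\textbf{Remark.} On bandwidth $b$, an optimal offline algorithm $\OFF$
pays at most $b|\sigma|+n^2$. Fix $b\ge28$ and a constant $\alpha\ge1$, and
suppose that a deterministic algorithm pays at most
$\alpha\cdot\Cost(\OFF(\sigma))+n^{2+o(1)}$ on all such sequences. It then has
rate $\lceil\alpha b\rceil$ and overhead $n^{2+o(1)}$, so
Corollary~\ref{cor:main} gives $\lceil\alpha b\rceil>b^2/28$. With a
near-quadratic additive term, the competitive ratio is therefore $\Omega(b)$.

\section{Two Upper Bounds}\label{sec:upper}

This section gives two algorithms that always keep a $b$-layout of the revealed
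edges, so it suffices to count their migrations. The lower bound used many
layouts that are pairwise far apart. Both algorithms exploit that a connected
graph cannot have too many of these.

As in \GR{}, every connected component occupies an interval of the line. A
\emph{step} is the first request of an edge. When a step joins two components,
their union takes the place of the larger one, with ties broken by a fixed rule.
All other components keep their relative order and their internal order.

The \emph{class} of a component $U$ is the power of two $\ell$ with
$\ell\le|U|<2\ell$. An \emph{epoch} begins when a merge creates a component of
higher class than both of its parts. It continues while this component gains
edges and absorbs smaller components without changing class. A node takes part in
at most one epoch of each class, so there are at most $n/\ell$ epochs of class
$\ell$. Each has at most $2b\ell$ steps, because a graph of bandwidth $b$ has at
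most $b$ edges per node.

A node enters an epoch only when the class of its component grows, which happens
at most $\log_2n$ times. Each time it belongs to fewer than $n$ inverted pairs.
These pairs cost $\Oh(n^2\log n)$ in total. Every other pair inverted in a step
consists of two \emph{old} nodes, that is, nodes that were already in the
continuing epoch. We call the number of these inversions the \emph{cost of the
epoch}.

Fix an epoch of class $\ell$. We maintain a spanning tree of its component $U$,
grown from a root $v_1$ by appending one leaf at a time, by a rule that depends
only on $\sigma$. Distances in this tree never change. A \emph{placement} is an
injection $\psi:U\to\mathbb Z$ with $\psi(v_1)=0$ and $|\psi(v)-\psi(w)|\le b$
for all revealed edges $(v,w)$ in $U$. A placement always exists. The algorithms
hold one, and arrange $U$ in the order that it defines. This is a $b$-layout of
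$U$.

Let $r\le\ell$ be a power of two. The root is an \emph{$r$-landmark}, and a later
node becomes one if its tree distance from all earlier $r$-landmarks is at least
$r$. From the moment it is appended, every node is within tree distance $r-1$ of
an $r$-landmark. So for each $r$-landmark $v\ne v_1$ we can fix an earlier one,
$\pi(v)$, at tree distance at most $r$. The \emph{$r$-code} of $\psi$ lists, for
these $v$ in order of creation, the numbers
\[\left\lfloor\frac{\psi(v)}{br}\right\rfloor-
\left\lfloor\frac{\psi(\pi(v))}{br}\right\rfloor\in\{-1,0,1\}.\]
Let $\Sigma_r=\{-1,0,1\}^{4\ell/r}$. A placement \emph{matches} a word of
$\Sigma_r$ if its $r$-code is a prefix of that word.

\begin{lemma}\label{lem:words}
Within an epoch of class $\ell$, the following hold.
\begin{enumerate}[(i)]
\item Every placement matches some word of $\Sigma_r$.
\item The restriction of a placement to an earlier state of the component is a
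placement for that state, and matches all words that the original matches.
\item If placements $\psi$ before a step and $\psi'$ after it match a common word
of $\Sigma_r$, then at most $12br\ell$ pairs of old nodes are inverted.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If there are at least two $r$-landmarks, the tree balls of radius
$\lfloor(r-1)/2\rfloor$ around them are disjoint and have at least $r/2$ nodes
each. So there are at most $4\ell/r$ landmarks.

(ii) Edges and landmarks are only ever added, so the restriction is a placement
and its code is a prefix of the later code.

(iii) By induction along $\pi$, the value $\lfloor\psi(v)/(br)\rfloor$ is
unchanged at every old landmark $v$. Every old node is within tree distance $r-1$
of an old landmark, so $|\psi-\psi'|<3br$ on all old nodes. The two nodes of an
inverted pair thus differ by less than $6br$ under $\psi$. As $\psi$ is
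injective, there are at most $2\ell\cdot6br$ such pairs. \qed
\end{proof}

The deterministic algorithm uses a single scale $r$, and keeps its word for as
long as it can.

\begin{theorem}\label{thm:det}
For every $b\ge1$, $\Fd_{b,b}(n)=\Oh(b^2n^3/\log n)$.
\end{theorem}

\begin{proof}
Epochs of class $\ell<2^{16}$ use arbitrary placements and cost $\Oh(b)$ each.
For larger $\ell$, let $r\le\ell$ be the least power of two that is at least
$16\ell/\log_2\ell$. Then $|\Sigma_r|\le3^{(\log_2\ell)/4}\le\sqrt\ell$.

The algorithm holds a word of $\Sigma_r$ and a placement matching it. After a
step, it keeps the word if some placement still matches it. Otherwise it picks
any placement and a word that this placement matches. By
Lemma~\ref{lem:words}(ii), an abandoned word is never matched again. So at most
$\sqrt\ell$ steps change the word, and each costs at most $2\ell^2$. By
Lemma~\ref{lem:words}(iii), the epoch costs at most
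\[2\ell^{5/2}+2b\ell\cdot12br\ell=\Oh(b^2\ell^3/\log\ell).\]
Multiplying by $n/\ell$ and summing over the powers of two $\ell\le n$ gives the
claim. \qed
\end{proof}

The randomized algorithm uses all scales at once. It prefers words according to
random scores, and gives more weight to the coarser scales, where a change is
more expensive.

\begin{theorem}\label{thm:rand}
For every $b\ge1$, $\Fr_{b,b}(n)=\Oh(b\,n^2\log^2n+b^2n^2)$.
\end{theorem}

\begin{proof}
Consider an epoch of class $\ell$, and let $r$ range over the $q=1+\log_2\ell$
scales $1,2,4,\dots,\ell$. At the start of the epoch, draw an independent
standard Gumbel variable $Z_r(a)$ for every $r$ and every $a\in\Sigma_r$ (see
Appendix~\ref{sec:leader}). Call a tuple $(a_r)_r\in\prod_r\Sigma_r$
\emph{feasible} if a single placement matches all of its words. The algorithm
always holds the feasible tuple that maximizes $\sum_r r\,Z_r(a_r)$, together
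with such a placement.

The set of feasible tuples depends only on the requests. By
Lemma~\ref{lem:words}, it is nonempty and can only shrink during the epoch. Let
$X_r$ be the number of steps in which $a_r$ changes. Lemma~\ref{lem:leader} in
the appendix gives, for every $r$,
\[r\,\mathbf E[X_r]\le\sum_{r'}r'\ln|\Sigma_{r'}|=4q\ell\ln3.\]

A step that changes no word costs at most $12b\ell$, by
Lemma~\ref{lem:words}(iii) at scale $1$. Otherwise let $r$ be the largest scale
whose word changes. The step then costs at most $24br\ell$. This follows from
Lemma~\ref{lem:words}(iii) at scale $2r$ if $r<\ell$, and is trivial if $r=\ell$.
The expected cost of the epoch is thus at most
\[24b^2\ell^2+24b\ell\sum_r r\,\mathbf E[X_r]=\Oh(b^2\ell^2+b\,\ell^2q^2).\]
We again multiply by $n/\ell$ and sum over the classes. \qed
\end{proof}

Both bounds carry over to every rate $\beta\ge b$. They also hold if a request
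must be paid for before migrating, since this adds at most $n$ for each of the at
most $bn$ steps.

\section{Related Work}\label{sec:related}

The model goes back to the list update problem of Sleator and
Tarjan~\cite{sleator}. With arbitrary pairwise requests it is also known as
dynamic minimum linear arrangement. Olver et al.~\cite{olver} proved an
$\Omega(\log n)$ lower bound on its randomized competitive ratio and gave an
offline approximation algorithm, which Bienkowski and Even~\cite{even} improved.
Dallot et al.~\cite{dallot} study a learning variant in which an optimal
arrangement must be kept at all times. They obtain a tight logarithmic randomized
ratio when the revealed graph consists of cliques or of lines.

Our gadgets build on ideas from the study of static bandwidth. Recursive
constructions in which each level forces one more strand over some point appear
in the Cantor combs of Chung and Seymour~\cite{chung}. Dubey, Feige and
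Unger~\cite{dfu} use recursive gap amplification to show that bandwidth is
NP-hard to approximate within any constant. Encoding a choice by the shift of a
path along a backbone, and testing it with dense attachments, is also a known
device; see Dregi and Lokshtanov~\cite{dregi}. For recent structural results on
graphs of low bandwidth, see~\cite{cln}. These works concern a single layout. Our
argument needs a family of layouts that are pairwise far apart and can be
forbidden one at a time, and it uses no complexity assumption.

The randomized algorithm is an instance of following the perturbed
leader~\cite{kalai}. Combining covers of a large set of candidates at many scales
is the idea of chaining, which Cesa-Bianchi and Lugosi~\cite{chaining} used for
online prediction. The accounting for merged components is that of
\GR{}~\cite{avin}.

The closest work is that of Avin et al.~\cite{avin} and Aksenov et
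al.~\cite{ladder}. The $\Omega(n^2\log n)$ bound of~\cite{avin}, which is also
the lower bound used in~\cite{ladder}, comes from merging components. We are not
aware of a larger earlier bound for any constant bandwidth. Our bound comes
instead from repeatedly rearranging one connected gadget. For general graphs,
Aksenov et al.\ obtain cost $\Oh(|E|\,n^2+\lambda bm)$ from any
$\lambda$-approximation algorithm for bandwidth. In the range of
Corollary~\ref{cor:main}(i), our results show that a deterministic algorithm can
improve their additive term by a factor $\Theta(\log n)$ and no more.

\section{Conclusion}\label{sec:conclusion}

For fixed $b\ge15$, serving every demand of bandwidth $b$ at a rate between $b$
and $2b-15$ takes deterministic overhead $\Theta(n^3/\log n)$, while randomized
overhead $\Oh(n^2\log^2n)$ suffices. The deterministic overhead remains
polynomially larger than $n^2$ for rates up to $b^2/28$.

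Our lower bound does not cover bandwidths $2\le b\le14$, or rates much larger
than $b^2$. In particular, it does not rule out an $\Oh(\log n)$ competitive
ratio for fixed $b$. We also do not know whether the exponents in
Theorem~\ref{thm:lower} are tight for $k\ge2$, or whether a similar gap between
deterministic and randomized algorithms occurs on grids.

\appendix

\section{A Code Made of Shifts}\label{sec:code}

The following is the usual random coding argument, applied to shifts of a single
sequence.

\begin{lemma}\label{lem:code}
Let $N\ge2$ and $p\ge16\ln N$, and let $o_1,\dots,o_p$ be distinct even integers.
There is a function $\chi:2\mathbb Z\to\{0,1\}$ such that, for all distinct even
$s,s'\in[0,N]$, we have $\chi(o_z-s)\ne\chi(o_z-s')$ for at least $p/4$ indices
$z$.
\end{lemma}

\begin{proof}
Choose the values of $\chi$ independently and uniformly, and fix $s\ne s'$. The
pairs $\{o_z-s,\,o_z-s'\}$ are distinct edges of the graph on $2\mathbb Z$ that
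joins numbers differing by $|s-s'|$. This graph has no cycles, so the $p$ events
$\chi(o_z-s)\ne\chi(o_z-s')$ are independent, each with probability $1/2$. By
Hoeffding's inequality, fewer than $p/4$ of them occur with probability at most
$e^{-p/8}\le N^{-2}$. There are fewer than $N^2$ pairs $s,s'$, so some $\chi$
works for all of them. \qed
\end{proof}

\section{Stability of the Perturbed Leader}\label{sec:leader}

A standard Gumbel variable has distribution function $\exp(-e^{-x})$ and mean
$\gamma$, Euler's constant. We use the following standard fact. Let $Z(a)$ be
finitely many independent standard Gumbel variables, and let $A(a)\ge0$ be
numbers with sum $A>0$. Then $a$ maximizes $\ln A(a)+Z(a)$ with probability
$A(a)/A$, and the maximum has mean $\ln A+\gamma$.

\begin{lemma}\label{lem:leader}
Let $\Sigma_1,\dots,\Sigma_q$ be finite sets, let $w_1,\dots,w_q>0$, and let
$P_0\supseteq\dots\supseteq P_T$ be fixed nonempty subsets of $\prod_i\Sigma_i$.
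Let $Z_i(a)$, for $1\le i\le q$ and $a\in\Sigma_i$, be independent standard
Gumbel variables. Let $a^t$ be the almost surely unique tuple in $P_t$ that
maximizes $\sum_iw_iZ_i(a_i)$. Then for every $i$,
\[w_i\sum_{t=1}^T\Pr\left[a^t_i\ne a^{t-1}_i\right]
\le\sum_{j=1}^qw_j\ln|\Sigma_j|.\]
\end{lemma}

\begin{proof}
Let $M_t$ be the maximum score on $P_t$. Fix $i$, and condition on all variables
$Z_j(\cdot)$ with $j\ne i$. For $x\in\Sigma_i$ let
\[A_t(x)=\max\Big\{\exp\Big(\frac1{w_i}\sum_{j\ne i}w_jZ_j(a_j)\Big):
a\in P_t,\ a_i=x\Big\},\]
with $A_t(x)=0$ if there is no such tuple. Let $A_t=\sum_xA_t(x)$. Then $a^t_i$
maximizes $\ln A_t(x)+Z_i(x)$, and $M_t$ has conditional mean
$w_i(\ln A_t+\gamma)$. Moreover, $A_t(x)\le A_{t-1}(x)$ for all $x$.

Suppose that $\ln A_t(x)+Z_i(x)>\ln A_{t-1}(y)+Z_i(y)$ for all $y\ne x$. Then
$a^{t-1}_i=a^t_i=x$. This event has conditional probability at least
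$A_t(x)/A_{t-1}$, and the events for different $x$ are disjoint. So the
conditional probability that $a^t_i\ne a^{t-1}_i$ is at most
\[1-A_t/A_{t-1}\le\ln A_{t-1}-\ln A_t.\]
Multiplying by $w_i$, summing over $t$ and taking expectations, we see that the
left side of the claim is at most $\mathbf E[M_0]-\mathbf E[M_T]$.

Maximizing each coordinate separately gives
$\mathbf E[M_0]\le\sum_jw_j(\ln|\Sigma_j|+\gamma)$. Evaluating any fixed tuple of
$P_T$ gives $\mathbf E[M_T]\ge\gamma\sum_jw_j$. The claim follows. \qed
\end{proof}

\end{document}
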